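# Identification from Incomplete Data via Pointwise Minimization of the Observed-Data Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

MissCNF (Hoang et al., 2026) fits a Causal Normalizing Flow (CNF) to incomplete data by scoring each row on its observed entries. Its main theorem assumes that data are Missing At Random (MAR) and that the model contains the truth. It states that the true parameter minimizes the population risk, and that every minimizer has the correct marginal on each pattern wherever that pattern can occur. We prove this theorem from one identity and the sign of one derivative. Adding the total mass of the model, which is $1$, turns the risk into a weighted integral of $b-a\log b$, where $a$ is a true marginal density and $b$ is the model's. This expression is smallest exactly at $b=a$, so the risk can be minimized point by point. No ignorability lemma, likelihood ratio or divergence is needed. The proof describes the set of minimizers exactly, and joint recovery under *causal-family positivity* follows in a few lines.

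## 1 Introduction

Causal questions must often be answered from records with missing entries. CNFs (Javaloy et al., 2023) suit this setting because their densities are explicit and factorize along a known causal graph. Hoang et al. (2026) train them on the marginal likelihood of the observed entries. They justify the method with an identification theorem under MAR, and deduce that the joint distribution can be recovered without any complete rows.

That theorem belongs to a line of work starting with the ignorability result of Rubin (1976). Gill et al. (1997) and Jaeger (2005) study maximizers of the observed-data likelihood on finite sample spaces, and Takai and Kano (2013) prove consistency in parametric models. Chérief-Abdellatif and Näf (2026, Propositions 4.1–4.2) and Kremling et al. (2026, Proposition 1) give nonparametric population results, with uniqueness under a positivity assumption on complete rows. Zou et al. (2026) extend the analysis beyond MAR. The usual argument compares a candidate with the truth through a likelihood ratio or a Kullback–Leibler (KL) divergence. It proves an inequality between expectations and then works back from the case of equality to the marginals.

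Here we add a constant to the risk so that its minimizers can be read off the integrand. The device is borrowed: adding the total mass to a negative log-likelihood is the *Poisson transform*, used to remove normalization constraints by Silverman (1982), Baker (1994), and Barthelmé and Chopin (2015). Our observation is that, if this mass is divided among the patterns by the missingness mechanism itself, the transform proves the identification theorem directly.

The paper makes three contributions: (1) a self-contained pointwise proof of Theorem 1 of Hoang et al., in an "if and only if" form (Sections 3.1 and 3.2); (2) a short derivation of their joint recovery result (Section 3.2); (3) a comparison with the divergence and likelihood-ratio proofs, showing which steps are removed (Section 3.3).

## 2 Background

**Densities and marginals.** Let $V=\{1,\dots,d\}$. A complete row $\mathbf X\in\mathbb R^d$ has density $p^\ast$, and $\{p_\theta\}$ is any family of probability densities on $\mathbb R^d$, for example a family of CNFs. The family is *realizable* if $p_{\theta_0}=p^\ast$ for some $\theta_0$. For $O\subseteq V$, we write $p^\ast_O$ and $p_{\theta,O}$ for finite-valued versions of the marginal densities of $\mathbf x_O$, with $\mathbb R^\emptyset$ a single point of mass one. "Almost everywhere" (a.e.) refers to Lebesgue measure. We set $\log 0=-\infty$ and $0\cdot(\pm\infty)=0$.

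**Causal factorization.** Let $G$ be a directed acyclic graph on $V$, and let $F_i=\{i\}\cup\mathrm{pa}(i)$ be the *causal family* of node $i$. A density $p$ *factorizes according to $G$* if it is the product of its conditionals $p(x_i\mid\mathbf x_{\mathrm{pa}(i)})$, that is,

$$
p(\mathbf x)=\prod_{i=1}^d\frac{p_{F_i}(\mathbf x_{F_i})}{p_{\mathrm{pa}(i)}(\mathbf x_{\mathrm{pa}(i)})}\qquad\text{a.e.}\tag{1}
$$

A factor is read as $0$ when its denominator vanishes. CNF densities have this form (Appendix B). The graph is used only in Corollary 1.

**Missingness mechanisms.** The *pattern* $\mathcal O\subseteq V$ is the random set of observed coordinates. Let $\pi_O(\mathbf x)$ be the probability that $\mathcal O=O$ given $\mathbf X=\mathbf x$, so that $\sum_O\pi_O(\mathbf x)=1$ for every $\mathbf x$. Hoang et al. denote it by $p_{\mathrm{miss}}(\mathbf 1_O\mid\mathbf x)$. The mechanism is *MAR* if each $\pi_O$ is a function of $\mathbf x_O$ alone. In that case we put $Z_O=\{\mathbf x_O:\pi_O(\mathbf x_O)=0\}$.

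**Population risk.** The population objective of MissCNF is

$$
\mathcal L(\theta)=\mathbb E\big[-\log p_{\theta,\mathcal O}(\mathbf X_{\mathcal O})\big]
=-\sum_{O\subseteq V}\int_{\mathbb R^d}\pi_O(\mathbf x)\,p^\ast(\mathbf x)\log p_{\theta,O}(\mathbf x_O)\,d\mathbf x .\tag{2}
$$

We take these expectations to exist, with $\mathcal L(\theta_0)$ finite. Hoang et al. do the same implicitly when they form $\mathcal L(\theta)-\mathcal L(\theta_0)$. Appendix B shows that the literal statement can fail without finiteness, and that our proof needs no integrability assumption if risks are compared through the expected log-likelihood ratio.

## 3 Method

We first explain which constant to add to the risk. We then state the two identification results and compare the proof with the existing ones.

### 3.1 Adding the Total Mass

The risk (2) cannot be minimized point by point as it stands, because $-a\log b$ keeps decreasing as $b$ grows. A model is unable to raise all its marginals at once only because its total mass is fixed. We therefore write that mass into the objective.

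Under MAR, the model assigns mass $\int\pi_O\,p_{\theta,O}\,d\mathbf x_O$ to pattern $O$. Each of these masses may vary with $\theta$, but their sum is always $1$, so adding them leaves the minimizers unchanged. Each also carries the same weight $\pi_O$ as the corresponding term of the risk. The addition thus replaces $-a\log b$ by $b-a\log b$, which has its unique minimum at $b=a$.

### 3.2 MAR: Pointwise Minimization and Identification

> **Theorem 1 (Minimizers of the population risk).** Assume MAR and $p_{\theta_0}=p^\ast$. Then $\theta_0$ is a global minimizer of $\mathcal L$. A parameter $\theta^\ast$ is a global minimizer if and only if
> $$p_{\theta^\ast,O}=p^\ast_O\quad\text{a.e. outside }Z_O,\qquad\text{for every }O\subseteq V.\tag{3}$$
> (Proof in Appendix A.1.)

Lebesgue-null sets are $p^\ast_O$-null, so this contains Theorem 1 of Hoang et al. Nothing is assumed about the supports of the densities or about which patterns occur.

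To pass from (3) to the joint distribution, we use the condition they introduced.

**Definition 1 (Hoang et al., 2026).** *Causal-family positivity* holds if each family $F_i$ is contained in some pattern $O$ with $\int_{Z_O}p^\ast_O\,d\mathbf x_O=0$.

> **Corollary 1 (Joint recovery).** Assume MAR, realizability and causal-family positivity. Let $\theta^\ast$ be a global minimizer of $\mathcal L$. If $p_{\theta^\ast}$ and $p^\ast$ factorize according to $G$, then $p_{\theta^\ast}=p^\ast$ a.e. (Proof in Appendix A.2.)

This is their Corollary 1, without its side condition that the parent marginals be positive. Their Corollary 2, on imputation, follows because equal joint distributions have equal conditionals.

### 3.3 Comparison to Alternative Proofs

**The divergence proof.** Hoang et al. build a density $q_\theta$ for the observed values and the pattern. A preliminary lemma factorizes $q_\theta$ and identifies $q_{\theta_0}$ with the observed-data law $p_{\mathrm{obs}}$. They then check that $\log\pi_O$ is almost surely finite and insert $\pi_O$ into a likelihood ratio to obtain $\mathrm{KL}(p_{\mathrm{obs}}\,\|\,q_\theta)$. Finally they invoke Gibbs' inequality and its equality case, divide $\pi_O$ out again, and translate $p_{\mathrm{obs}}$-null sets back to the marginals.

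Our proof retains one computation from this route: under MAR, $\pi_O$ comes out of an integral over the missing coordinates. It does not assume Gibbs' inequality, which is the special case $\pi_V\equiv1$ of the theorem.

**The likelihood-ratio proof.** The closest earlier argument, and the shortest we know, applies $\log t\le t-1$ to a likelihood ratio, in the tradition of Wald (1949). Näf et al. (2024, Appendix B.3) identify this inequality as the key step of Takai and Kano (2013). Adapted to the present theorem, the argument first checks that $r=p_{\theta,\mathcal O}(\mathbf X_{\mathcal O})/p^\ast_{\mathcal O}(\mathbf X_{\mathcal O})$ is almost surely defined. It then bounds

$$
\mathcal L(\theta)-\mathcal L(\theta_0)=\mathbb E[-\log r]\;\ge\;1-\mathbb E[r]
=1-\sum_O\int_{\{p^\ast_O>0\}}\pi_O\,p_{\theta,O}\,d\mathbf x_O\;\ge\;0 .
$$

Equality forces $r=1$ almost surely under $p_{\mathrm{obs}}$, which must again be translated to each marginal.

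Dividing by $p^\ast_O$ and working under $p_{\mathrm{obs}}$ are responsible for three steps here: the restriction to the true support, the second inequality for model mass outside that support, and the translation of null sets. The pointwise proof has none of them. It uses a single inequality, valid at every point, including those where a density vanishes. Its equality case is already the conclusion (3).

## 4 Conclusions and Limitations

Up to the constant $1$, the MissCNF risk under MAR is an integral whose integrand the true marginals minimize at every point. The minimum is strict exactly where the weight $\pi_O$ is positive. This gives both assertions of the identification theorem and explains why the sets $Z_O$ are excluded.

**Limitations.** The identification results are due to Hoang et al. Our contribution is the proof, and the refinements to the statements are minor. For $a>0$, the scalar fact we use is equivalent to $\log t\le t-1$ with its equality case. The saving over the likelihood-ratio proof therefore lies in the surrounding steps, and is smaller than the saving over the divergence proof. Like the original theorem, ours does not address sampling error, Monte Carlo error or mechanisms that violate MAR.

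## References

- S. G. Baker. The multinomial-Poisson transformation. *The Statistician*, 43(4):495–504, 1994.
- S. Barthelmé and N. Chopin. The Poisson transform for unnormalised statistical models. *Statistics and Computing*, 25(4):767–780, 2015.
- B.-E. Chérief-Abdellatif and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449, 2026.
- I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics*, 19(4):2032–2066, 1991.
- R. D. Gill, M. J. van der Laan, and J. M. Robins. Coarsening at random: Characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics*, pp. 255–294, 1997.
- T.-D. Hoang, A. Bissoto, T. Flühmann, D. Herzig, C. Nakas, L. Bally, and L. M. Koch. Learning causal normalizing flows from incomplete data via observed-data likelihood. arXiv:2609.37664, 2026.
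- M. Jaeger. Ignorability for categorical data. *Annals of Statistics*, 33(4):1964–1981, 2005.
- A. Javaloy, P. Sánchez-Martín, and I. Valera. Causal normalizing flows: From theory to practice. In *Advances in Neural Information Processing Systems*, 2023.
- G. Kremling, J. Näf, and J. Lederer. Generative modeling under non-monotone MAR missingness via approximate Wasserstein gradient flows. arXiv:2604.04567, 2026.
- J. Näf, E. Scornet, and J. Josse. What is a good imputation under MAR missingness? arXiv:2403.19196, 2024.
- D. B. Rubin. Inference and missing data. *Biometrika*, 63(3):581–592, 1976.
- B. W. Silverman. On the estimation of a probability density function by the maximum penalized likelihood method. *Annals of Statistics*, 10(3):795–810, 1982.
- K. Takai and Y. Kano. Asymptotic inference with incomplete data. *Communications in Statistics – Theory and Methods*, 42(17):3174–3190, 2013.
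- A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20(4):595–601, 1949.
- Y. Zou, H. Hu, G. Kremling, and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.

## Appendix A: Proofs

### A.1 MAR: Pointwise Minimization and Identification

> **Theorem 1.** Assume MAR and $p_{\theta_0}=p^\ast$. Then $\theta_0$ minimizes $\mathcal L$, and $\theta^\ast$ does so if and only if $p_{\theta^\ast,O}=p^\ast_O$ a.e. outside $Z_O$ for every $O$.

*Proof.* Add $1=\sum_O\int\pi_O\,p_\theta\,d\mathbf x$ to (2). In the term for $O$, integrate out the missing coordinates by Fubini–Tonelli, using that $\pi_O$ does not depend on them:

$$
\begin{aligned}
\mathcal L(\theta)+1
&=\sum_O\int_{\mathbb R^d}\pi_O\,\big(p_\theta-p^\ast\log p_{\theta,O}\big)\,d\mathbf x\\
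&=\sum_O\int_{\mathbb R^O}\pi_O\,\big(p_{\theta,O}-p^\ast_O\log p_{\theta,O}\big)\,d\mathbf x_O .
\end{aligned}\tag{4}
$$

For each $a\ge0$, the function $b\mapsto b-a\log b$ on $[0,\infty)$ has its unique minimum at $b=a$, since for $b>0$ its derivative $1-a/b$ has the sign of $b-a$. Hence $\theta_0$ minimizes every integrand in the last line of (4) at every point, and so minimizes $\mathcal L$. A parameter $\theta^\ast$ attains the same finite value if and only if its integrands equal those of $\theta_0$ a.e., that is, if and only if $p_{\theta^\ast,O}=p^\ast_O$ a.e. on $\{\pi_O>0\}$ for every $O$. ∎

### A.2 Joint Recovery

> **Corollary 1.** Assume MAR, realizability and causal-family positivity. If $\theta^\ast$ minimizes $\mathcal L$, and $p_{\theta^\ast}$ and $p^\ast$ factorize according to $G$, then $p_{\theta^\ast}=p^\ast$ a.e.

*Proof.* Fix $i$ and take $O\supseteq F_i$ as in Definition 1. Then $p_{\theta^\ast,O}\ge p^\ast_O$ a.e., because the two sides agree a.e. outside $Z_O$ by Theorem 1, and the right side vanishes a.e. on $Z_O$. Both sides integrate to $1$, so they are equal a.e., and so are their marginals on $F_i$ and on $\mathrm{pa}(i)$. Thus $p_{\theta^\ast}$ and $p^\ast$ have a.e. the same factors in (1). ∎

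## Appendix B: Discussion of the Conventions

This appendix explains two conventions from Section 2 that the original proofs also use. Theorem 1 does not depend on it.

**Finiteness of the risk.** Take $d=1$ with no missingness, and let

$$
p^\ast(x)=\frac{1}{2(e+|x|)\log^2(e+|x|)},\qquad p_\theta(x)=p^\ast(x-\theta).
$$

This is a realizable CNF family with base density $p^\ast$ and transformer $x\mapsto x-\theta$. We have $-\log p_\theta(x)\ge\log(e+|x|)-\log(1+|\theta|)$, while

$$
\mathbb E\log(e+|X|)=\int_e^\infty\frac{dt}{t\log t}=\infty .
$$

So $\mathcal L\equiv+\infty$. Every $\theta$ is then a minimizer, although only $\theta=0$ gives the true density.

When the risk is not finite, one can instead rank parameters by

$$
D(\theta)=\mathbb E\left[\log\frac{p^\ast_{\mathcal O}(\mathbf X_{\mathcal O})}{p_{\theta,\mathcal O}(\mathbf X_{\mathcal O})}\right],
$$

which equals $\mathcal L(\theta)-\mathcal L(\theta_0)$ in the finite case. Our proof applies after subtracting the pointwise minimum. Put $\phi_a(b)=b-a\log b$. Then

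$$
\phi_a(b)-\phi_a(a)=a\log(a/b)+b-a\;\ge\;0,
$$

where $a\log(a/b)$ is read as $0$ if $a=0$. This is the integrand of the I-divergence (Csiszár, 1991). The functions $\pi_O(p_{\theta,O}-p^\ast_O)$ are integrable, and their integrals sum to $1-1=0$. Hence $D(\theta)$ always exists, and

$$
D(\theta)=\sum_O\int_{\mathbb R^O}\pi_O\,\big[\phi_{p^\ast_O}(p_{\theta,O})-\phi_{p^\ast_O}(p^\ast_O)\big]\,d\mathbf x_O\;\in[0,\infty].
$$

In particular $D(\theta_0)=0$, and $D(\theta^\ast)=0$ exactly when (3) holds. So Theorem 1 holds for $D$ with no integrability assumption.

**Factorization of CNF densities.** A CNF density is a product $p=\prod_i k_i(x_i\mid\mathbf x_{\mathrm{pa}(i)})$ in which each $k_i$ integrates to $1$ in $x_i$. The standard check that such a product satisfies (1) is as follows. Number the nodes in topological order. Integrating out $x_d,\dots,x_{i+1}$ gives $p_{\{1,\dots,i\}}=p_{\{1,\dots,i-1\}}\,k_i$. Integrating out the earlier non-parents of $i$ then gives $p_{F_i}=p_{\mathrm{pa}(i)}\,k_i$ a.e. This proves (1) where all denominators are positive. On the set where some $p_{\mathrm{pa}(i)}$ vanishes, $p$ has integral zero, so both sides of (1) vanish a.e. there.
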